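\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newenvironment{proof}{\par\noindent{\it Proof.\ }}{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\lm}{\lambda_{max}}
\newcommand{\herm}{\mathsf{H}}
\newcommand{\head}[1]{\par\medskip\noindent\emph{#1}:}

\begin{document}

\title{\bf A Short Proof of the Regret Bounds for the Quaternion ARMA Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the regret bounds of Pu and Li for online prediction of quaternion autoregressive moving average (ARMA) series. One long division of polynomials turns an ARMA predictor into an autoregressive one, and the error is small because a weighted norm of the remainder never increases. One telescoping inequality in real coordinates then covers both the gradient and the Newton algorithm. The algorithms, memory length, learning rates and regret orders are the original ones. The noise may be dependent, and the competing model may be chosen after the data are seen. Two examples show that the original statement must be read in expectation and with a sufficiently large decision set.
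\end{abstract}

\section{Introduction}

A quaternion holds three or four coupled channels in a single number, and many adaptive filters have been built on this representation, for instance \cite{took}. Pu and Li \cite{puli} gave a gradient algorithm and a Newton algorithm for predicting a quaternion ARMA (qARMA) series. Both fit a long autoregression (qAR) in place of the true model. Their two main theorems bound the resulting loss against that of the best qARMA model.

This approach is due to Anava, Hazan, Mannor and Shamir \cite{anava} for real series, and Liu et al.\ \cite{liu} introduced the condition on characteristic roots used here. Related truncation arguments exist for linear dynamical systems \cite{kozdoba,pai}. The proofs in \cite{anava,puli} reach the autoregression through two recursively defined predictors, one of infinite and one of finite memory. Each needs its own decay estimate, and the best model has to be identified with the one that generated the data. In \cite{puli} this takes five lemmas. Four more treat the online updates, with the help of quaternion eigenvalues, traces and determinants.

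In this paper, we replace the first five lemmas by one division with remainder and one identity. No auxiliary process, difference equation lemma or optimality of the generating model is needed. The tools are old: division of lag polynomials is standard in prediction theory \cite{astrom}, and weighted coefficient norms appear in the proof of the Weierstrass division theorem \cite{gr}. Our contribution is their use to remove the two-stage comparison. For the online updates we claim no new idea. A unitary change of coordinates \cite{xu} removes the quaternions, and the argument of Hazan, Agarwal and Kale \cite{hak} then takes a few lines, which we give in full (see \cite{bai} for a recent account in a similar form).

\section{Preliminaries}

\subsection{Notations}

We write $\mathbf{H}$ for the quaternions, whose modulus satisfies $|xy|=|x||y|$. Polynomials have coefficients in $\mathbf{H}$, and their variable $z$ commutes with the coefficients. A polynomial $P=\sum_jP_jz^j$ acts on a sequence $y=(y_t)_{t\in\mathbf{Z}}$ by
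\[
(Py)_t=\sum_jP_jy_{t-j}.
\]
Associativity gives $(PQ)y=P(Qy)$; we never exchange the order of two factors. A vector $(a_1,\dots,a_p)$ is identified with the polynomial $a=\sum_{i=1}^pa_iz^i$.

For $\gamma=\gamma^{(0)}+i\gamma^{(1)}+j\gamma^{(2)}+k\gamma^{(3)}\in\mathbf{H}^n$ with real components $\gamma^{(0)},\dots,\gamma^{(3)}$, the augmented vector is $\underline{\gamma}=Uw$, where
\[
U=\frac12\begin{pmatrix}
I&iI&jI&kI\\ I&iI&-jI&-kI\\ I&-iI&jI&-kI\\ I&-iI&-jI&kI
\end{pmatrix},\qquad
w=2\begin{pmatrix}\gamma^{(0)}\\ \gamma^{(1)}\\ \gamma^{(2)}\\ \gamma^{(3)}\end{pmatrix}\in\mathbf{R}^{4n}.
\]
We call $w$ the real coordinates of $\gamma$. The scaling makes $U$ unitary: $U^\herm U=UU^\herm=I$.

\subsection{Quaternion Gradient}

The augmented gradient and Hessian of a real-valued function $f$ are
\begin{equation}\label{dict}
\nabla_{\underline{\gamma}^*}f=U\,\nabla_wf,\qquad
H_{\underline{\gamma}\underline{\gamma}^*}(f)=U(\nabla_w^2f)U^\herm,
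\end{equation}
and $\nabla_{\gamma^*}f$ is the first of the four blocks of $\nabla_{\underline{\gamma}^*}f$. These are equations (23) and (37) of \cite{xu} in our scaling, and the reader may take them as definitions.

\section{Online Learning for Quaternion ARMA}

The observations $x_t\in\mathbf{H}$ and the unobserved noise $\epsilon_t\in\mathbf{H}$ satisfy
\[
x_t=\sum_{i=1}^p\alpha_ix_{t-i}+\sum_{i=1}^q\beta_i\epsilon_{t-i}+\epsilon_t\qquad(t\ge1),
\]
and the values at times $t\le0$ are initial data. Equivalently, the sequence
\begin{equation}\label{model}
d=(1-\alpha)x-(1+\beta)\epsilon
\end{equation}
vanishes for $t\ge1$.

A prediction $\tilde x_t$ costs $l_t(x_t,\tilde x_t)$. Fix an integer $m\ge1$ and put $n=p+m$. The losses of a qARMA predictor $(a,b)\in\mathbf{H}^p\times\mathbf{H}^q$ and of a qAR predictor $\gamma\in\mathbf{H}^n$ are
\[
f_t(a,b)=l_t\big(x_t,(ax+b\epsilon)_t\big),\qquad
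l_t^m(\gamma)=l_t\big(x_t,(\gamma x)_t\big).
\]
The decision set $\K$ consists of the vectors in $\mathbf{H}^n$ whose entries have modulus at most $c_\K$. Both algorithms of \cite{puli} start at any $\gamma_1\in\K$ and pay $l_t^m(\gamma_t)$ in round $t$. Let $\W$, $w_t$ and $\ell_t$ denote $\K$, $\gamma_t$ and $l_t^m$ in real coordinates, and put $g_t=\nabla\ell_t(w_t)$. We check that each algorithm has the form
\begin{equation}\label{step}
w_{t+1}=\Pi_{\W}^{S_t}\big(w_t-S_t^{-1}g_t\big),
\end{equation}
where $\Pi^{S}$ is the nearest-point projection in the norm $(v^\herm Sv)^{1/2}$.

\subsection{Quaternion Online Gradient Descent for qARMA}

\emph{Algorithm 1}, based on \cite{zinkevich}, sets
\[
\gamma_{t+1}=\Pi_\K^I\big(\gamma_t-4\eta_t\nabla_{\gamma^*}l_t^m(\gamma_t)\big).
\]
By (\ref{dict}), the gradient here has real coordinates $g_t$. So this is (\ref{step}) with $S_t=I/(4\eta_t)$.

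\subsection{Quaternion Online Newton Step for qARMA}

\emph{Algorithm 2}, based on \cite{hak}, uses $\nabla_t=\nabla_{\underline{\gamma}^*}l_t^m(\gamma_t)$ and sets
\[
A_{qt}=A_{q0}+\sum_{s=1}^t\nabla_s\nabla_s^\herm,\qquad
\underline{\gamma_{t+1}}=\Pi_{\underline{\K}}^{A_{qt}}\big(\underline{\gamma_t}-\eta A_{qt}^{-1}\nabla_t\big),
\]
where $\underline{\K}=U\W$ and $A_{q0}$ is a positive multiple of $I$. Since $\nabla_t=Ug_t$, we have $A_{qt}=UA_tU^\herm$ for the real matrix $A_t=A_{q0}+\sum_{s\le t}g_sg_s^\top$. Hence $A_{qt}^{-1}\nabla_t=UA_t^{-1}g_t$, and $(Uv)^\herm A_{qt}(Uv)=v^\top A_tv$ for real $v$. So this is (\ref{step}) with $S_t=A_t/\eta$.

\section{Regret Bound Analysis}

We number the assumptions as in \cite{puli}.
\begin{enumerate}
\item $|\alpha_i|\le c$ for all $i$.
\item All roots of $s^q-\sum_{i=1}^q|\beta_i|s^{q-i}$ have modulus at most $\lm$, where $0<\lm<1$.
\item $\E|\epsilon_t|\le M_{max}$ for all $t$, and $l_t(x_t,x_t-\epsilon_t)$ is integrable. (The independence and zero mean assumed in \cite{puli} are not needed.)
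\item $l_t$ is $L$-Lipschitz in the prediction.
\item $\W$ has diameter at most $D$, and $\|\nabla\ell_t\|\le G$ on $\W$.
\item (For Algorithm 1.) $\ell_t$ is $H$-strongly convex on $\W$.
\item (For Algorithm 2.) $\exp(-\lambda\ell_t)$ is concave on $\W$, where $\lambda>0$.
\end{enumerate}
Assumptions 5--7 are stated in \cite{puli} for augmented quantities. By (\ref{dict}) and unitarity, they give the above with the same constants. The memory length is also that of \cite{puli}:
\begin{equation}\label{memory}
m\ge\log_{\lm}\big((TLM_{max}q)^{-1}\big),\quad\text{that is,}\quad TLM_{max}q\,\lm^m\le1.
\end{equation}
As in \cite[Lemma 3]{puli}, the initial data contribute a constant. We take them to be integrable, with $\rho=\sup_{t\le0}\E|d_t|<\infty$. This holds whenever $\sup_{t\le0}\E|x_t|<\infty$. Moreover, $\rho=0$ if the series starts at rest or has always obeyed the model.

We compete with the class $\C=\{(a,b):\max_i|a_i|\le c,\ \sum_i|b_i|\le1\}$, and bound the expectation of
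\[
R_T=\sum_{t=1}^Tl_t^m(\gamma_t)-\min_{(a,b)\in\C}\sum_{t=1}^Tf_t(a,b).
\]
This also bounds the quantity considered in \cite{puli}, because
\begin{equation}\label{weaker}
\sum_{t=1}^T\E\,l_t^m(\gamma_t)-\min_{(a,b)\in\C}\sum_{t=1}^T\E f_t(a,b)\le\E R_T.
\end{equation}

Three points that are tacit in \cite{puli} have to be made explicit. First, no range is given there for the minimum, but the proof takes the minimizer to be the generating pair. By (\ref{root}) below with $\mu=1$, the class $\C$ contains this pair and every other pair obeying Assumptions 1 and 2. Second, the learner's loss is printed there without an expectation. Third, the proof there needs its qAR competitor to lie in $\K$, which the stated radius $c_\K=c$ does not ensure. We take
\begin{equation}\label{radius}
c_\K\ge1+pc,
\end{equation}
and treat smaller radii in Remark 1. Section 5 shows that the Newton bound is false if the second or the third point is ignored.

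\subsection{Validity of qAR Approximation}

The function $\mu\mapsto1-\sum_i|\beta_i|\mu^{-i}$ tends to $1$ at infinity and, by Assumption 2, has no zero beyond $\lm$. By continuity,
\begin{equation}\label{root}
\sum_{i=1}^q|\beta_i|\mu^{-i}\le1\qquad\text{for all }\mu\ge\lm.
\end{equation}
Equation (\ref{model}) expresses $(1+\beta)\epsilon$ through the observations. To remove the noise from $ax+b\epsilon$, we therefore divide $b$ by $1+\beta$.

\head{Lemma 1} Under Assumption 2, every $b\in\mathbf{H}^q$ with $\sum_i|b_i|\le1$ can be written as
\[
b=h(1+\beta)+r,\qquad h=\sum_{j=1}^{m-1}\theta_jz^j,\qquad r=\sum_{j=m}^{m+q-1}\theta_jz^j,
\]
with $|\theta_j|\le\min\{1,\lm^{j-q}\}$ for all $j$.

\begin{proof}
Start from $h=0$ and $r=b$. For $k=1,\dots,m-1$, let $\theta_k$ be the current coefficient of $z^k$ in $r$, add $\theta_kz^k$ to $h$, and subtract $\theta_kz^k(1+\beta)$ from $r$. This preserves $b=h(1+\beta)+r$ and leaves $r$ supported in degrees $k+1,\dots,k+q$.

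Let $\mu\in\{1,\lm\}$, and give a polynomial $P$ the weight $\sum_j|P_j|\mu^{-j}$. Step $k$ deletes the term $\theta_kz^k$ from $r$ and adds $-\theta_kz^k\beta$, which weighs no more by (\ref{root}). So the weight of $r$ never exceeds that of $b$, which is at most $\mu^{-q}$. Each $\theta_j$ is at some stage the coefficient of $z^j$ in $r$, so $|\theta_j|\le\mu^{j-q}$.
\end{proof}

\head{Lemma 2} Suppose that Assumptions 1--4, (\ref{memory}) and (\ref{radius}) hold. Then
\[
\min_{\gamma\in\K}\sum_{t=1}^Tl_t^m(\gamma)\le\min_{(a,b)\in\C}\sum_{t=1}^Tf_t(a,b)+Z
\]
for a random variable $Z\ge0$ with $\E Z\le C_0:=\lm^{-q}\big(1+L\rho(1-\lm)^{-2}\big)$.

\begin{proof}
Given $(a,b)\in\C$, take $h$ and $r$ from Lemma 1 and put
\[
\gamma^\star=a+h(1-\alpha).
\]
This polynomial has no constant term and has degree at most $n$. Its $j$-th coefficient is $h_j+a_j-\sum_{i=1}^{\min\{p,j-1\}}h_{j-i}\alpha_i$, where $a_j=0$ for $j>p$. Here $|h_j|\le1$, and there are at most $p$ further terms, each of modulus at most $c$. Hence $\gamma^\star\in\K$.

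By (\ref{model}), $h(1-\alpha)x=h(1+\beta)\epsilon+hd=(b-r)\epsilon+hd$, that is,
\begin{equation}\label{key}
\gamma^\star x-(ax+b\epsilon)=hd-r\epsilon.
\end{equation}
Since $d$ vanishes at positive times, Lemma 1 bounds the modulus of the right side at time $t\ge1$ by
\[
e_t=\sum_{j\ge t}\lm^{j-q}|d_{t-j}|+\lm^{m-q}\sum_{j=m}^{m+q-1}|\epsilon_{t-j}|,
\]
which does not involve $(a,b)$. By Assumption 4, the claimed inequality holds with $Z=L\sum_{t=1}^Te_t$. Finally, by (\ref{memory}),
\[
\E Z\le\lm^{-q}\Big(L\rho\sum_{j\ge1}j\lm^j+TLM_{max}q\,\lm^m\Big)\le C_0.
\]
\end{proof}

Consequently, for any number $B$,
\begin{equation}\label{reduce}
\text{if }\ \sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big)\le B\ \text{ for all }u\in\W,\ \text{ then }\ \E R_T\le B+C_0.
\end{equation}
The number $C_0$ depends on neither $T$ nor $m$. Like the corresponding term in \cite{puli}, it counts as a constant in the $O$-notation.

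\head{Remark 1} Condition (\ref{radius}) serves only to put $\gamma^\star$ in $\K$. For any radius, the bounds below hold against all pairs in $\C$ with $\gamma^\star\in\K$. For the generating pair we have $1-\gamma^\star=(1-h)(1-\alpha)$, and $1-h$ is the part of the series $(1+\beta)^{-1}$ of degree less than $m$. This is exactly the predictor $x_t^m$ of \cite{puli}, so every case in which the competitor used there is feasible is covered. Pairs outside $\C$ are handled by scaling: the construction is real-linear in $(a,b)$, so dilating $\C$ multiplies $C_0$ and the required radius by the same factor.

\subsection{Regret Bound Analysis for qARMA-QOGD}

The next lemma is the telescoping step of \cite{hak}, stated once for both algorithms.

\head{Lemma 3} Let $w_t$ follow (\ref{step}) with real matrices $S_0\succeq0$ and $S_1,\dots,S_T\succ0$. Let $u\in\W$ and $v_t=w_t-u$. If
\begin{equation}\label{curv}
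\ell_t(w_t)-\ell_t(u)\le g_t^\top v_t-\tfrac12v_t^\top(S_t-S_{t-1})v_t\qquad(1\le t\le T),
\end{equation}
then
\[
\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big)\le\tfrac12v_1^\top S_0v_1+\tfrac12\sum_{t=1}^Tg_t^\top S_t^{-1}g_t.
\]

\begin{proof}
Projection onto the convex set $\W$ does not increase the distance to $u$, so
\[
v_{t+1}^\top S_tv_{t+1}\le v_t^\top S_tv_t-2g_t^\top v_t+g_t^\top S_t^{-1}g_t.
\]
Adding twice (\ref{curv}) gives
\[
2\big(\ell_t(w_t)-\ell_t(u)\big)\le v_t^\top S_{t-1}v_t-v_{t+1}^\top S_tv_{t+1}+g_t^\top S_t^{-1}g_t.
\]
Now sum over $t$.
\end{proof}

\head{Theorem 1} Under Assumptions 1--6, (\ref{memory}) and (\ref{radius}), Algorithm 1 with $\eta_t=1/(Ht)$ satisfies
\[
\E R_T\le\frac{2G^2}{H}(1+\log T)+C_0=O\Big(\frac{G^2}{H}\log T\Big).
\]

\begin{proof}
Here $S_t=(Ht/4)I$, and we put $S_0=0$. Strong convexity gives (\ref{curv}), since $S_t-S_{t-1}\preceq HI$. Also $g_t^\top S_t^{-1}g_t\le4G^2/(Ht)$. Apply Lemma 3 and (\ref{reduce}).
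\end{proof}

\head{Remark 2} The loss $l_t^m$ depends on $\gamma$ only through the quaternion $(\gamma x)_t$, so its real Hessian has rank at most four. Assumption 6 of \cite{puli} therefore cannot hold when $n\ge2$. The proof above does not exploit this, but it means that the substantive result is the next one.

\subsection{Regret Bound Analysis for qARMA-QONS}

\head{Theorem 2} Under Assumptions 1--5 and 7, (\ref{memory}) and (\ref{radius}), Algorithm 2 with $\frac1\eta=\frac12\min\{\frac1{4GD},\lambda\}$ and $A_{q0}=\frac{\eta^2}{D^2}I$ satisfies
\[
\E R_T\le\frac\eta2+2\eta(p+m)\log\Big(1+\frac{T}{64}\Big)+C_0
=O\Big(\Big(GD+\frac1\lambda\Big)(p+m)\log T\Big).
\]

\begin{proof}
Fix $u\in\W$, and put $\kappa=2/\eta$ and $y=g_t^\top v_t$. Then $\kappa\le\lambda$ and $|\kappa y|\le\kappa GD\le\frac14$. The function $e^{-\kappa\ell_t}=(e^{-\lambda\ell_t})^{\kappa/\lambda}$ is concave, and its tangent at $w_t$ gives $e^{-\kappa\ell_t(u)}\le e^{-\kappa\ell_t(w_t)}(1+\kappa y)$. Since $\log(1+s)\le s-s^2/4$ for $|s|\le\frac14$,
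\[
\ell_t(w_t)-\ell_t(u)\le\frac1\kappa\log(1+\kappa y)\le y-\frac{y^2}{2\eta}.
\]
This is (\ref{curv}) for $S_t=A_t/\eta$.

The first term in Lemma 3 is at most $\eta/2$, because $S_0=(\eta/D^2)I$. For the second, $A_{t-1}=A_t-g_tg_t^\top$ gives
\[
\frac{\det A_{t-1}}{\det A_t}=1-g_t^\top A_t^{-1}g_t\le\exp\big(-g_t^\top A_t^{-1}g_t\big).
\]
The $4n$ eigenvalues of $A_T$ are at most $\eta^2/D^2+TG^2$, and $\eta\ge8GD$. Hence
\[
\frac12\sum_{t=1}^Tg_t^\top S_t^{-1}g_t\le\frac\eta2\log\frac{\det A_T}{\det A_0}\le2\eta n\log\Big(1+\frac T{64}\Big).
\]
Apply Lemma 3 and (\ref{reduce}), and note that $\eta=\max\{8GD,2/\lambda\}$.
\end{proof}

By (\ref{weaker}), Theorems 1 and 2 give the two theorems of \cite{puli}, read as explained at the start of this section.

\section{Examples}

The proofs are now complete. The following examples show that Theorem 2 of \cite{puli} is false if read literally, so the expectation and some condition on the radius are unavoidable.

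In both, $p=q=1$, $\alpha=0$, $\beta=\frac12$, and the series starts at rest. The noise is $\epsilon_t=\sigma_t\xi_t$, with fair signs $\sigma_t$ and amplitudes $\xi_t\in\{0,1\}$, all independent. The loss is $\varphi(x_t-\tilde x_t)$, where $\varphi(y)=\sqrt{1+|y|^2}$. Take $L=1$, $M_{max}=2$, $\lm=\frac12$ and $m=\lceil\log_2(2T)\rceil$. We have $|x_t|\le\frac32$, and on $\mathbf{R}^4$ we have $\|\nabla\varphi\|\le1$ and $\nabla^2\varphi\succeq\varphi^{-3}I$. So for any fixed radius, Assumptions 5 and 7 hold with $G$, $D$ and $1/\lambda$ polynomially bounded in $n$. The claimed regret is therefore at most a power of $\log T$.

The generating pair has loss $\varphi(\xi_t)$. Since $\varphi$ is even and convex, $\frac12\varphi(y+\xi_t)+\frac12\varphi(y-\xi_t)\ge\varphi(\xi_t)$ for every $y$. Thus, given the amplitudes, any prediction made from the past has mean loss at least $\varphi(\xi_t)$.

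\head{Example 1 (the expectation)} Let each $\xi_t$ be uniform on $\{0,1\}$. Let $\Delta$ be the learner's total loss minus the least expected total loss of a qARMA predictor. Then
\[
\E[\Delta\mid\xi]\ge\sum_{t=1}^T\big(\varphi(\xi_t)-\E\varphi(\xi_t)\big).
\]
By Jensen's inequality and the central limit theorem, $\E\max\{\Delta,0\}=\Omega(\sqrt T)$. So the random variable $\Delta$ is not bounded by a power of $\log T$.

\head{Example 2 (the radius)} Let $c_\K=c=\frac14$, which Assumption 1 permits, and let $\xi_t=1$ exactly when $t$ is a positive square. Consider a round $t=k^2+1$ with $2k-1>n$. Among the previous $n$ observations only $x_{t-1}=\pm1$ is nonzero, so every $\gamma\in\K$ predicts a value of modulus at most $\frac14$. But $|x_t|=\frac12$, so the learner pays at least $\varphi(\frac14)$, while the generating pair pays $\varphi(0)$. There are $\sqrt T-O(\log T)$ such rounds, and in the other rounds the learner gains nothing on average. Its expected regret is $\Omega(\sqrt T)$.

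\section{Conclusion}

We have reproved the two qARMA regret bounds of Pu and Li, with their tacit conditions made explicit. The passage from qARMA to qAR is the single identity (\ref{key}), whose terms are controlled by a long division. The same division shows that the qAR competitor is feasible and gives one error bound for all competing models. The rest is the classical analysis of a projected step in real coordinates.

\end{document}
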